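# Accuracy and efficiency of the extended Kalman filter with state-dependent noise under a sharp cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems with state-dependent noise of intensity $\varepsilon$, the error of the extended Kalman filter (EKF) is known to be of order $\sqrt\varepsilon$, uniformly in time. This result requires drifts that become linear as $\varepsilon\to0$, a strongly injective observation drift and a well-conditioned initial covariance. We replace asymptotic linearity by a cone condition with a constant $\eta<1$, which admits nonlinearities of fixed size, and show that the conclusion can fail for $\eta=1$. For bounded, uniformly elliptic noise and bounded drift derivatives, we obtain Gaussian tail bounds for the normalized error at all times and for all $\varepsilon>0$. Under strong injectivity the initial covariance is arbitrary. If the initial covariance is bounded, detectability suffices.

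For smooth Markovian coefficients and a correctly specified, nondegenerate Gaussian initial state, the normalized error is moreover asymptotically standard normal, uniformly in time. In that setting, no estimator using observations sampled with step $\Delta\gg\varepsilon$ has an asymptotically smaller mean-square error. This threshold is also sharp. For autonomous systems at a fixed time, the EKF is strictly suboptimal if $\Delta=O(\varepsilon)$ and the observation noise covariance has a nonzero derivative in the signal somewhere along the noise-free path.

**Keywords** Extended Kalman filter, state-dependent noise, tangential cone condition, Riccati equation, asymptotic efficiency

**2020 Mathematics Subject Classification** 60G35, 62M20, 93E11

## 1 Introduction

We study how much nonlinearity the EKF tolerates over an infinite time horizon, and whether it makes the best use of observations whose noise depends on the hidden state. Both questions arise in population models, where the same transition rates determine the drift and the noise. The filtering system is

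$$
\begin{aligned}
dY&=f(t,Y,\mathcal Z)\,dt+\sqrt\varepsilon\,\sigma(t,Y,\mathcal Z)\,dW^{(1)}+\sqrt\varepsilon\,g(t,Y,\mathcal Z)\,dW^{(2)},\\
dZ&=h(t,Y,\mathcal Z)\,dt+\sqrt\varepsilon\,\ell(t,Y,\mathcal Z)\,dW^{(2)}.
\end{aligned}\tag{1.1}
$$

The signal $Y(t)\in\mathbb R^n$ is hidden, $Z(t)\in\mathbb R^d$ is observed, and $\mathcal Z(t)$ is the path of $Z$ on $[0,t]$. The process $W=(W^{(1)},W^{(2)})$ is a standard Brownian motion for a filtration $(\mathcal F_t)$.

Let $M$ and $\varepsilon Q$ be the mean and covariance computed by the EKF. Mbouandi Njiasse, Ouabo Kamkumo and Wunderlich [1, Theorem 4.1] show that $Q^{-1/2}(Y-M)$ is of order $\sqrt\varepsilon$ for all times if this holds initially. They assume bounded and elliptic noise, together with three structural conditions:

- $f$ and $h$ are *almost linear*: they differ from affine maps by functions whose Lipschitz constants tend to zero with $\varepsilon$;
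- $h$ is strongly injective;
- $Q(0)$ has a bounded condition number.

**Literature review.** The theorem of [1] extends a result of Picard [2], who treats constant observation noise. Picard also studies detectability and compares the EKF with the optimal filter. Local stability of the EKF is investigated in [3, 4]. Del Moral, Kurtzmann and Tugaut [5] prove time-uniform concentration inequalities for stable, fully observed signals. Karvonen et al. [6] relax this to contractivity of the error dynamics. Both papers use linear sensors and constant noise.

Completing squares to obtain nonlinearity margins for Kalman gains is an idea from robust control; see Safonov and Athans [7]. For the deterministic EKF, Bonnabel and Slotine [8] derive an infinitesimal version of the identity (4.5) below. Their convergence condition involves the Riccati solution, which they assume to be bounded above and below. Our condition involves only the coefficients. It has the form of the tangential cone condition for nonlinear inverse problems [9].

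It is known that the quadratic variation of an observation can carry information about the signal [10, 11]. Recent expansions of the optimal filter [12] concern small signal noise and state-independent observation noise of fixed size. Related approximations of small-noise diffusions in strong distances appear in [13, 14].

**Our contribution.** Theorem 4.1 keeps the filter and the bounds on the coefficients used in [1], and weakens all three structural conditions.

1. Almost linearity is replaced by a cone condition with any constant $\eta<1$. Proposition 4.4 shows that $\eta=1$ cannot be allowed.
2. The condition number of $Q(0)$ is unrestricted. Under strong injectivity, so is its size.
3. If $Q(0)$ is bounded, strong injectivity is replaced by detectability.

The conclusion is stronger as well: a Gaussian tail bound, valid for every $\varepsilon>0$, in which the initial error decays exponentially.

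For smooth Markovian systems with a correctly specified Gaussian initial state, Theorem 5.1 identifies the limit law of the error, uniformly in time. It also shows that observations sampled with step $\Delta\gg\varepsilon$ cannot improve the leading constant. Theorem 5.2 shows, for autonomous systems at a fixed time, that this threshold is sharp. Degenerate or unbounded noise is not covered by any of these results.

**Paper outline.** Section 2 gives two examples, and Section 3 defines the filter and the structural conditions. Section 4 contains the error bound and its sharpness. Section 5 treats the limit law and efficiency. The Appendix proves a total variation estimate.

## 2 Motivating examples

**A partially observed pendulum.** Let $n=2$, $d=1$, and

$$
f(y)=\big(y_2,\,-\tfrac14\sin y_1\big)^\top,\quad h(y)=y_1+\tfrac14\sin y_1,\quad \sigma=\varsigma(y)I,\quad \ell=\varsigma(y),\quad g=0.\tag{2.1}
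$$

Here $\varsigma$ is Lipschitz and lies between two positive constants. Neither drift is almost linear, and $h$ is not injective. Hence [1, Theorem 4.1] does not apply, but Theorem 4.1 below does.

**An epidemic model.** In the $SI^\pm S$ model of [1, Section 2], $Y$ and $Z$ are the proportions of undetected and detected infected individuals, and $1/\varepsilon$ is the population size. The observation noise satisfies $\ell\ell^\top=\alpha y+\rho^+z$, with a test rate $\alpha>0$ and a recovery rate $\rho^+$. Therefore

$$
\frac{d\langle Z\rangle}{dt}=\varepsilon(\alpha Y+\rho^+Z).
$$

Contrary to what the introduction of [1] suggests, the exact path of $Z$ thus determines $Y$, and the EKF cannot be optimal given that path. The meaningful question is how finely $Z$ must be sampled before the EKF can be beaten.

## 3 The filter and some structural concepts

### 3.1 Filter equations

The coefficients are measurable and locally bounded, and may depend on $\varepsilon$. We suppress the arguments $t$ and $\mathcal Z$, and put

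$$
R=\ell\ell^\top,\qquad J=g\ell^\top R^{-1},\qquad \Phi=\sigma\sigma^\top+gg^\top-JRJ^\top,
$$

$$
F=\nabla_yf,\qquad H=\nabla_yh,\qquad A=F-JH,\qquad S=H^\top R^{-1}H.
$$

These matrices are evaluated at $y=M(t)$ unless stated otherwise.

**Definition 3.1.** An EKF is a continuous pair $(M,\varepsilon Q)$, adapted to the filtration of $Z$, such that $Q$ is positive definite and

$$
dM=f(M)\,dt+G\,(dZ-h(M)\,dt),\qquad G=J+QH^\top R^{-1},\tag{3.1}
$$

$$
\dot Q=AQ+QA^\top+\Phi-QSQ.\tag{3.2}
$$

This is the filter of [1]. As there, solutions of (1.1), (3.1) and (3.2) are taken as given. We write

$$
P=Q^{-1},\qquad x=\varepsilon^{-1/2}(Y-M),\qquad \xi=Q^{-1/2}x.
$$

The Euclidean and operator norms are denoted by $|\cdot|$, and the norm of $L^q(\Omega)$ by $\|\cdot\|_q$.

### 3.2 Detectability and the cone condition

Fix a constant $K\ge1$.

**Definition 3.2.** The system is *detectable* if, for all continuous paths of the signal argument and the observation, there is a measurable matrix function $L$ with the following properties. It satisfies $|L|\le K$, and the transition matrix of $F-LH$ along these paths, from time $s$ to time $t\ge s$, has norm at most $Ke^{-(t-s)/K}$.

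**Definition 3.3.** For $y,m\in\mathbb R^n$, let

$$
r_f=f(y)-f(m)-F(m)(y-m),\qquad r_h=h(y)-h(m)-H(m)(y-m).
$$

The *cone condition with constants* $(\eta,\mu)$ holds if

$$
\Big(|\Phi^{-1/2}(r_f-Jr_h)|^2+|R^{-1/2}r_h|^2\Big)^{1/2}\le\eta\,\big|R^{-1/2}(h(y)-h(m))\big|+\mu|y-m|\tag{3.3}
$$

for all $y,m$, all times and all observation paths. Here $\Phi,J,R$ are evaluated at $m$.

For $\mu=0$ and $\eta<1$, this says that the linearization error is smaller than the observable discrepancy, when both are measured in units of the noise.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$, $\eta$ and the dimensions.

## 4 Error estimation under the cone condition

The following theorem is our main result.

**Theorem 4.1.** *There is $\mu_0>0$, depending only on $K$ and the dimensions, with the following property. Assume:*

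**(H1)** *$f,h$ are $\mathcal C^1$ in $y$, and the norms of $F,H,\sigma,g,\ell,R^{-1},\Phi^{-1}$ are bounded by $K$.*

**(H2)** *Either (a) $H^\top H\succeq K^{-1}I$ everywhere, or (b) the system is detectable and $Q(0)\preceq KI$.*

**(H3)** *The cone condition holds with $0\le\eta<1$ and $0\le\mu\le\mu_0(1-\eta)$.*

*Then, for all $\varepsilon>0$, $t\ge0$ and $\lambda\ge0$,*

$$
\mathbb P\Big(|\xi(t)|^2>Ce^{-ct}|\xi(0)|^2+C(1+\lambda)\;\Big|\;\mathcal F_0\Big)\le e^{-\lambda}.\tag{4.1}
$$

*In particular, for every $q\ge1$,*

$$
\big\|Q^{-1/2}(t)(Y(t)-M(t))\big\|_q\le Ce^{-ct}\big\|Q^{-1/2}(0)(Y(0)-M(0))\big\|_q+C\sqrt{q\varepsilon}.\tag{4.2}
$$

**Remark 4.2.** Theorem 4.1 contains [1, Theorem 4.1]. The bounds on $F,H,R^{-1}$ are not listed in that statement, but its proof uses them, so we count them among its hypotheses. Strong injectivity gives (H2)(a). Almost linearity gives $|r_f|+|r_h|\le\mu^\varepsilon|y-m|$ with $\mu^\varepsilon\to0$. Hence (H3) holds with $\eta=0$ for small $\varepsilon$.

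**Remark 4.3.** In example (2.1) we have $|r_f|,|r_h|\le\frac12|y_1-m_1|$ and $|h(y)-h(m)|\ge\frac34|y_1-m_1|$. Thus (3.3) holds with $\eta=2\sqrt2/3$ and $\mu=0$. The choice

$$
L=\frac{(2,\;1-\frac14\cos m_1)^\top}{1+\frac14\cos m_1}\qquad\text{gives}\qquad F-LH=\begin{pmatrix}-2&1\\-1&0\end{pmatrix},
$$

which is a stable matrix. So the system is detectable.

The cone condition need not be necessary for an individual system. Its constant, however, cannot be improved.

**Proposition 4.4.** *For every $\eta\ge1$ there is a scalar system with autonomous, $\varepsilon$-independent coefficients that satisfies (H1), (H2)(a) and the cone condition with constants $(\eta,0)$, and for which*

$$
Y(0)=M(0),\qquad Q\equiv1,\qquad \sup_{t\ge0}\mathbb E|Y(t)-M(t)|=\infty\quad\text{for every }\varepsilon>0.
$$

We prepare the proof of Theorem 4.1 with three lemmas, all under its assumptions.

**Lemma 4.5.** *For $t>0$ we have $|P(t)|+|Q(t)|\le C(1+1/t)$. In case (b), $|Q(t)|\le C$.*

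*Proof.* By (3.2),

$$
\dot P=-A^\top P-PA+S-P\Phi P.\tag{4.3}
$$

Hence $p=\operatorname{tr}P$ satisfies $\dot p\le C+Cp-p^2/(nK)$, and so $\dot p\le C-cp^2$. Comparison with $\sqrt{C/c}+1/(ct)$ bounds $p$ independently of $p(0)$. In case (a), $S\succeq cI$, and the same argument applies to $\operatorname{tr}Q$.

In case (b), choose $L$ for the paths $(M,Z)$. Completing the square gives

$$
(L-J)HQ+QH^\top(L-J)^\top-QSQ\preceq(L-J)R(L-J)^\top.
$$

Therefore $\dot Q\preceq(F-LH)Q+Q(F-LH)^\top+CI$. Variation of constants bounds $Q$. ∎

Define

$$
V=|\xi|^2=x^\top Px,\qquad \mathcal E=|x|^2+|Px|^2,
$$

and note that $V\le\mathcal E/2$.

**Lemma 4.6.** *For a suitable choice of $\mu_0$, there are $c_1>0$ and a continuous local martingale $N$ such that*

$$
dV\le\big[-c_1\mathcal E+C(1+1/t)\big]dt+dN,\qquad d\langle N\rangle\le C\mathcal E\,dt.
$$

*Proof.* Take $(y,m)=(Y,M)$ in Definition 3.3. Put $b=\varepsilon^{-1/2}(r_f-Jr_h)$ and $r=\varepsilon^{-1/2}r_h$. Subtracting (3.1) from (1.1) gives

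$$
dx=\big[Ax+b-QH^\top R^{-1}(Hx+r)\big]dt+D\,dW,\qquad D=D_1-QD_2,\tag{4.4}
$$

where

$$
D_1=\big(\sigma(Y),\,g(Y)-J\ell(Y)\big),\qquad D_2=\big(0,\,H^\top R^{-1}\ell(Y)\big)
$$

are bounded. Introduce

$$
v=\begin{pmatrix}\Phi^{1/2}Px\\R^{-1/2}Hx\end{pmatrix},\qquad w=\begin{pmatrix}\Phi^{-1/2}b\\-R^{-1/2}r\end{pmatrix}.
$$

By (4.3) and Itô's formula, the terms containing $A$ cancel. The remaining drift is $-|v|^2+2v^\top w+\operatorname{tr}(D^\top PD)$, that is,

$$
dV=\big[|w|^2-|v-w|^2+\operatorname{tr}(D^\top PD)\big]dt+dN.\tag{4.5}
$$

Here $dN=2\big[(Px)^\top D_1-x^\top D_2\big]dW$, which has the stated bracket bound. By Lemma 4.5, the trace is at most $C(|P|+|Q|)\le C(1+1/t)$.

We have $|Px|\le C|v|$. In case (a), $|x|\le C|Hx|$, and in case (b), $|x|\le C|Px|$. In both cases $\mathcal E\le C_1^2|v|^2$, where $C_1$ depends only on $K$ and the dimensions. Set $\mu_0=1/(4C_1)$.

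The second block of $v-w$ equals $\varepsilon^{-1/2}R^{-1/2}(h(Y)-h(M))$. Hence (H3) yields

$$
|w|\le\eta|v-w|+\tfrac{1-\eta}{4}|v|.
$$

Using $|v|\le|w|+|v-w|$, we get $|w|\le\eta'|v-w|$ with $\eta'=(1+3\eta)/(3+\eta)<1$. It follows that

$$
|w|^2-|v-w|^2\le-(1-\eta'^2)|v-w|^2\le-\frac{1-\eta'}{1+\eta'}|v|^2\le-c_1\mathcal E.\qquad∎
$$

The term $1/t$ in Lemma 4.6 is not integrable at zero. When $Q(0)$ is ill conditioned, the dissipation need not be of size $V/t$ in all directions, so it does not directly compensate for this term. We handle this initial layer with the resolvent of $Q$, which is Lipschitz in time uniformly in $Q(0)$.

**Lemma 4.7.** *There is a martingale $B$ with $B(0)=0$ and diffusion coefficient bounded by $C$ such that, for $0<t\le1$,*

$$
V(t)\le C\bigg[V(0)+\frac{|B(t)|^2}{t}+\frac1t\Big(\int_0^t|x(s)|\,ds\Big)^2\bigg].
$$

*Proof.* Let $\Pi=(I+Q)^{-1}$. Both $\Pi$ and $\Pi Q=Q\Pi$ have norm at most one. By (3.2), $\dot\Pi=-\Pi\dot Q\Pi$ is therefore bounded by $C$. Put

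$$
\Lambda=\Pi-\Pi^2=(2I+P+Q)^{-1}.
$$

Then $|\dot\Lambda|\le C$, and Lemma 4.5 gives $\Lambda(t)\succeq ctI$ for $t\le1$. Consequently

$$
\Lambda(0)\preceq\Lambda(t)+CtI\preceq C\Lambda(t).
$$

The process $u=\Pi x$ satisfies $V=|\Lambda^{-1/2}u|^2$. By (H1), $|b|+|r|\le C|x|$. So (4.4) shows that the drift of $u$ is bounded by $C|x|$. Its martingale part $B=\int\Pi D\,dW$ has a bounded diffusion coefficient. Thus

$$
V(t)^{1/2}\le|\Lambda(t)^{-1/2}u(0)|+Ct^{-1/2}|u(t)-u(0)|\le CV(0)^{1/2}+Ct^{-1/2}\Big(|B(t)|+\int_0^t|x|\,ds\Big).\qquad∎
$$

*Proof (of Theorem 4.1).* Fix $t>0$ and put $\tau=\min(t,1)$. For $\alpha\in(0,\frac12]$, let $\omega(s)=s^\alpha e^{\alpha s}$. Then $\omega(0)=0$ and $\dot\omega=\alpha(1+1/s)\omega$. Lemma 4.6 gives

$$
\omega(t)V(t)\le\int_0^t\dot\omega V\,ds-c_1\int_0^t\omega\mathcal E\,ds+\frac C\alpha\,\omega(t)+\int_0^t\omega\,dN.\tag{4.6}
$$

Since $V\le\mathcal E/2$,

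$$
\int_0^t\dot\omega V\,ds\le\alpha\int_0^t\omega\mathcal E\,ds+\alpha\int_0^\tau\frac{\omega V}{s}\,ds.
$$

In the last integral we use Lemma 4.7 and the weighted Hardy inequality [15, Theorem 330],

$$
\int_0^\tau s^{\alpha-2}\Big(\int_0^s|x|\Big)^2ds\le\frac4{(1-\alpha)^2}\int_0^\tau s^\alpha|x(s)|^2\,ds.
$$

On $(0,1]$ we have $s^\alpha\le\omega\le2s^\alpha$ and $\alpha\omega/s\le\dot\omega$. Hence, with $C$ independent of $\alpha$,

$$
\int_0^t\dot\omega V\,ds\le C\alpha\int_0^t\omega\mathcal E\,ds+C\omega(\tau)\big(V(0)+\Xi_1\big),\qquad \Xi_1=\int_0^\tau\frac{\dot\omega(s)}{\omega(\tau)}\frac{|B(s)|^2}{s}\,ds.
$$

Fix $\alpha$ with $C\alpha\le c_1/2$, and divide (4.6) by $\omega(t)$. Since $\omega(\tau)/\omega(t)\le\min(1,2e^{-\alpha t})$, we obtain

$$
V(t)\le Ce^{-\alpha t}V(0)+C+C\Xi_1+\Xi_2,\qquad \Xi_2=\int_0^t\frac{\omega(s)}{\omega(t)}\Big(dN-\frac{c_1}2\mathcal E\,ds\Big).
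$$

It remains to bound $\Xi_1$ and $\Xi_2$. Each coordinate of $B(s)$ is conditionally sub-Gaussian with variance parameter $Cs$. So $\mathbb E[e^{\theta|B(s)|^2/s}\mid\mathcal F_0]\le2$ for a small $\theta>0$. Jensen's inequality gives the same bound for $e^{\theta\Xi_1}$.

Next, $\omega(s)/\omega(t)\le1$ and $d\langle N\rangle\le C\mathcal E\,ds$. For small $\theta$, the variable $e^{\theta\Xi_2}$ is therefore at most the stochastic exponential of $\theta\int\omega(s)\omega(t)^{-1}dN$. Thus $\mathbb E[e^{\theta\Xi_2}\mid\mathcal F_0]\le1$.

The Cauchy–Schwarz and Markov inequalities now give (4.1). Integrating this tail bound gives (4.2). ∎

*Proof (of Proposition 4.4).* Let $\psi(u)=ue^{-|u|}$, and take

$$
f(y,z)=\eta\,[\,y-z-\psi(y-z)\,],\qquad h(y,z)=y-z,\qquad\sigma=\ell=1,\qquad g=0,
$$

where $z=Z(t)$. Conditions (H1) and (H2)(a) are clear.

For the cone condition, let $\delta$ be the difference quotient of $\psi$ between $m$ and $y$. We must show $|\delta-\psi'(m)|\le1$. By symmetry we may assume $m\ge0$. Both $\delta$ and $\psi'(m)$ lie in $[-e^{-2},1]$.

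- *The bound $\delta-\psi'(m)\le1$.* This is clear for $m\le1$, where $\psi'(m)\ge0$. Let $m>1$. If $y\ge\frac12$, then $\delta\le\psi'(\frac12)<\frac12$. If $y<\frac12$, then $|\psi|\le1/e$ gives $\delta\le2/e$, on treating $y\ge0$ and $y<0$ separately. Both bounds are below $1-e^{-2}$.
- *The bound $\psi'(m)-\delta\le1$.* This is clear for $m\ge\frac12$, where $\psi'(m)\le\frac12$. Let $m<\frac12$. If $y\le1$, then $\delta\ge0$. If $y>1$, then $\delta\ge-2me^{-m}$, so $\psi'(m)-\delta\le(1+m)e^{-m}\le1$.

Start from $Y(0)=Z(0)=M(0)=0$ and $Q(0)=1$. Since $f$, $F$ and $h$ vanish at $y=z$, the EKF is $M=Z$, $Q=1$. Its error $u=Y-M$ solves

$$
du=[(\eta-1)u-\eta\psi(u)]\,dt+\sqrt\varepsilon\,(dW^{(1)}-dW^{(2)}).
$$

The speed density of this diffusion is proportional to

$$
\exp\Big\{\varepsilon^{-1}\Big(\tfrac{\eta-1}2u^2-\eta\int_0^u\psi\Big)\Big\}\ge e^{-\eta/\varepsilon},
$$

and so is not integrable. A nonexplosive, nondegenerate diffusion on $\mathbb R$ with infinite speed measure has no invariant probability [16, Chapter 23]. If $\sup_t\mathbb E|u(t)|$ were finite, the Krylov–Bogoliubov argument would produce one. ∎

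## 5 Limit law of the error and impact of the sampling step

We now determine the constant in front of $\sqrt\varepsilon$ and ask whether another estimator can improve it. This needs two further assumptions.

**(H4)** The coefficients depend on $\mathcal Z(t)$ only through $z=Z(t)$. The functions $f,h,\sigma,g,\ell$ and the gradients of $f,h$ in $(y,z)$ are $K$-Lipschitz in $(y,z)$.

**(H5)** $M(0),Q(0),Z(0)$ are deterministic, $K^{-1}I\preceq Q(0)\preceq KI$, and $Y(0)\sim\mathcal N(M(0),\varepsilon Q(0))$.

For $t\in\Delta\mathbb N$, let $\mathcal G_t$ be the $\sigma$-field generated by $Z(0),Z(\Delta),\dots,Z(t)$.

**Theorem 5.1.** *Assume (H1)–(H5) and fix $q\ge2$. There are $C,\gamma>0$, depending only on $K,\eta,q$ and the dimensions, such that the following holds.*

*(i) For $0<\varepsilon\le1$ and $t\ge0$, there is a random vector $\zeta\sim\mathcal N(0,I)$ with $\|\xi(t)-\zeta\|_q\le C\varepsilon^\gamma$. Moreover,*

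$$
\big|\,\mathbb E|Y(t)-M(t)|^2-\varepsilon\,\mathbb E\operatorname{tr}Q(t)\,\big|\le C\varepsilon^{1+\gamma}.
$$

*(ii) For $\varepsilon\le\Delta\le1$, $t\in\Delta\mathbb N$ and every $\mathcal G_t$-measurable estimator $\widehat Y$,*

$$
\mathbb E|Y(t)-\widehat Y|^2\ge\big(1-C(\varepsilon/\Delta)^\gamma\big)\,\mathbb E|Y(t)-M(t)|^2.
$$

The next theorem shows that the threshold $\Delta\asymp\varepsilon$ is exact. It concerns a fixed time and needs neither (H2) nor (H3). Define the efficiency of the EKF by

$$
\mathrm{eff}(t)=\frac{\mathbb E\big|Y(t)-\mathbb E[Y(t)\mid\mathcal G_t]\big|^2}{\mathbb E|Y(t)-M(t)|^2}.
$$

**Theorem 5.2.** *Assume (H1), (H4), (H5) and $\ell\in\mathcal C^1$. Suppose that the coefficients are autonomous, and that they and $M(0),Q(0),Z(0)$ do not depend on $\varepsilon$. Let $\bar X$ be the noise-free solution of (1.1) starting at $(M(0),Z(0))$. Fix $t>0$, and let $\varepsilon,\Delta\to0$ with $t\in\Delta\mathbb N$.*

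*(i) If $\Delta/\varepsilon\to\infty$, then $\mathrm{eff}(t)\to1$.*

*(ii) If $\Delta=O(\varepsilon)$ and $\nabla_yR(\bar X(r))\ne0$ for some $r\in[0,t]$, then $\limsup\mathrm{eff}(t)<1$.*

*(iii) If $\Delta/\varepsilon\to0$ and the linear map $\nabla_yR(\bar X(t))$ from $\mathbb R^n$ to $\mathbb R^{d\times d}$ is injective, then $\mathrm{eff}(t)\to0$.*

**Remark 5.3.** The epidemic model of Section 2 violates (H1) at the boundary of its state space, which is a triangle. Suppose that $\bar X$ stays in the open triangle on $[0,t]$. Compose the coefficients with a smooth map into a compact subset of the open triangle that is the identity near this path and constant far away. Theorem 5.2 applies to the modified model, without freezing the nonlinear drift. Since $\partial_yR=\alpha>0$ along the path, the EKF is asymptotically efficient exactly when $\Delta$ is much larger than the reciprocal of the population size.

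To prove both theorems, we linearize the system on a time window $[s,t]$. Put

$$
X=\begin{pmatrix}Y\\Z\end{pmatrix},\qquad a=\begin{pmatrix}f\\h\end{pmatrix},\qquad\Sigma=\begin{pmatrix}\sigma&g\\0&\ell\end{pmatrix}.
$$

Given $T\ge1$, we use two kinds of windows.

- An *initial window* has $s=0$ and $t\le T+1$. We set $\bar X(0)=(M(0),Z(0))$ and $\bar Q(0)=Q(0)$, and let $\mathcal B$ be the trivial $\sigma$-field.
- A *late window* has $T\le t-s\le T+1$. We set $\bar X(s)=X(s)$, $\bar Q(s)=0$ and $\mathcal B=\mathcal F_s$.

On the window, let $\bar X=(\bar Y,\bar Z)$ solve $\dot{\bar X}=a(\bar X)$. Coefficients evaluated at $\bar X$ carry a bar. Let $\bar Q$ solve (3.2) with these coefficients, and let $\bar G$ be the corresponding gain. Define

$$
U=(U^y,U^z)=\varepsilon^{-1/2}(X-\bar X),\qquad d\bar U=\nabla a(\bar X)\bar U\,dr+\bar\Sigma\,dW,\quad\bar U(s)=U(s),
$$

$$
d\bar x=(\bar F-\bar G\bar H)\bar x\,dr+(\bar\sigma,\ \bar g-\bar G\bar\ell)\,dW,\qquad\bar x(s)=U^y(s).
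$$

Conditionally on $\mathcal B$, the system $\bar U$ is linear and Gaussian, and $\bar x$ is the error of its Kalman–Bucy filter [17, Theorem 10.3]. We use two consequences:

**(KB)** $\bar U^y(t)-\bar x(t)$ is measurable with respect to $\mathcal B$ and the path of $\bar U^z$ on $[s,t]$. Given these, $\bar x(t)\sim\mathcal N(0,\bar Q(t))$.

From now on, constants may depend on $q$, and $C_T$ denotes a constant of the form $Ce^{CT}$.

**Lemma 5.4.** *Assume (H1)–(H5) and $\varepsilon\le1$. On the window, $\|U\|_q\le C_T$ and $\|U-\bar U\|_q\le C_T\sqrt\varepsilon$. The matrices $Q(t)$ and $\bar Q(t)$ lie between $cI$ and $CI$, and*

$$
\|Q(t)-\bar Q(t)\|_q+\|x(t)-\bar x(t)\|_q\le Ce^{-cT}+C_T\sqrt\varepsilon.\tag{5.1}
$$

*For an initial window, the term $Ce^{-cT}$ can be omitted.*

*Proof.* The drift of $U$ is bounded by $C|U|$ and equals $\nabla a(\bar X)U+O(\sqrt\varepsilon|U|^2)$. Its diffusion coefficient is bounded and equals $\bar\Sigma+O(\sqrt\varepsilon|U|)$. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give the first two estimates.

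Case (a) of (H2) implies detectability, possibly with a larger $K$, by taking $L=(F+I)(H^\top H)^{-1}H^\top$. The proof of Lemma 4.5 therefore bounds $Q$ and $\bar Q$ from above. The inequality $\dot p\le C-cp^2$ bounds $Q$ from below at all times. It also bounds $\bar Q$ from below on an initial window, and after time $s+1$ on a late window. By Theorem 4.1, all moments of $x$ are bounded uniformly in time.

Let $\mathcal A=F-GH=A-QS$. Then $\dot Q=\mathcal AQ+Q\mathcal A^\top+\Phi+QSQ$. If $\dot u=\mathcal Au$, it follows that

$$
\tfrac d{dr}(u^\top Pu)\le-u^\top P\Phi Pu\le-c\,u^\top Pu.
$$

Hence the transition matrix of $\mathcal A$ over a time span $\tau$ has norm at most $Ce^{-c\tau}$. The same holds for $\bar{\mathcal A}=\bar F-\bar G\bar H$, because $\bar{\mathcal A}$ is bounded on $[s,s+1]$.

The distance between $(M,Z)$ and $\bar X$ is at most $\varrho=\sqrt\varepsilon(|x|+|U|)$. By (H4), the difference $\delta=Q-\bar Q$ satisfies

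$$
\dot\delta=\mathcal A\delta+\delta\bar{\mathcal A}^\top+O(\varrho).
$$

Thus $\|\delta(r)\|_{2q}\le Ce^{-c(r-s)}+C_T\sqrt\varepsilon$. Similarly, (4.4) gives

$$
d(x-\bar x)=\big[\bar{\mathcal A}(x-\bar x)+O\big((|\delta|+\varrho)|x|\big)\big]dr+O(|\delta|+\varrho)\,dW.
$$

The transition matrix of $\bar{\mathcal A}$ is $\mathcal F_s$-measurable. We may therefore apply variation of constants and the BDG inequality, which give (5.1). On an initial window, $\delta(0)=0$ and $x(0)=\bar x(0)$, so the exponential terms do not occur. ∎

**Lemma 5.5.** *Assume (H1), (H4), (H5) and $\varepsilon\le\Delta\le1$. Let $s,t$ be multiples of $\Delta$, let $t_k=s+k\Delta$ run through $[s,t]$, and put $\Upsilon=(X(s),Z(0),Z(\Delta),\dots,Z(s))$. Then the laws of $(\Upsilon,(U(t_k))_k)$ and $(\Upsilon,(\bar U(t_k))_k)$ are at total variation distance at most $C_T\sqrt{\varepsilon/\Delta}$.*

The proof is given in the Appendix.

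*Proof (of Theorem 5.1).* Given $T$, use an initial window if $t\le T+1$, and a late window otherwise.

(i) By (KB), $\zeta=\bar Q(t)^{-1/2}\bar x(t)$ is standard normal and $\mathbb E|\bar x(t)|^2=\mathbb E\operatorname{tr}\bar Q(t)$. The map $Q\mapsto Q^{-1/2}$ is Lipschitz on $\{cI\preceq Q\preceq CI\}$. So both claims follow from (5.1), with $T=1+c\log(1/\varepsilon)$ and $c$ small.

(ii) Choose $s$ on the sampling grid. We can write

$$
\varepsilon^{-1/2}(\widehat Y-\bar Y(t))=\varphi\big(\Upsilon,(U^z(t_k))_k\big)
$$

with a measurable $\varphi$. On an initial window, $\varphi$ does not depend on $\Upsilon$. Let $\bar\varphi$ be the same expression with $\bar U^z$ in place of $U^z$. By (KB), $\bar U^y(t)-\bar\varphi$ is conditionally a translate of the centered Gaussian vector $\bar x(t)$. By Anderson's inequality [18], translating such a vector cannot increase the probability of a centered ball. Together with Lemma 5.5, this gives, for $\lambda>0$,

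$$
\begin{aligned}
\varepsilon^{-1}\mathbb E|Y(t)-\widehat Y|^2&\ge\mathbb E\big[|\bar U^y(t)-\bar\varphi|^2\wedge\lambda\big]-\lambda C_T\sqrt{\varepsilon/\Delta}\\
&\ge\mathbb E|\bar x(t)|^2-\lambda^{-1}\mathbb E|\bar x(t)|^4-\lambda C_T\sqrt{\varepsilon/\Delta}.
\end{aligned}
$$

Taking $\lambda=(\Delta/\varepsilon)^{1/4}$, we obtain

$$
\varepsilon^{-1}\mathbb E|Y(t)-\widehat Y|^2\ge\mathbb E|\bar x(t)|^2-C_T(\varepsilon/\Delta)^{1/4}.\tag{5.2}
$$

Now use (5.1) and $\mathbb E|\bar x(t)|^2\ge c$, with $T=1+c\log(\Delta/\varepsilon)$ and $c$ small. This proves (ii) when $\varepsilon/\Delta$ is small. Otherwise the claim is trivial after enlarging $C$. ∎

*Proof (of Theorem 5.2).* We use the initial window $[0,t]$ and let constants depend on $t$. On this interval, (H1), (H5) and Gronwall's inequality bound $Q,\bar Q$, their inverses, the transition matrices and the moments of $x$. Hence Lemma 5.4 and (5.2) remain valid without (H2) and (H3).

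Realize all systems with the same $W$ and the same $x(0)$. Then $(\bar U,\bar x)$ is a centered Gaussian process that does not depend on $\varepsilon$. Moreover, $U\to\bar U$ and $x\to\bar x$ in every $L^q$, and $\mathbb E|x(t)|^2\to\operatorname{tr}\bar Q(t)>0$.

**Proof of (i).** Let $\mathcal L$ be the set of square-integrable random variables whose $L^2$-distance to $L^2(\mathcal G_t)$ tends to zero. This is a closed linear space. It contains the components of $\bar U^z(r)$ for $r\le t$, since $U^z$ is observed on the grid and $\bar U^z$ is $L^2$-continuous. By joint Gaussianity, $\mathcal L$ also contains the components of

$$
\bar m=\bar U^y(t)-\bar x(t)=\mathbb E\big[\bar U^y(t)\mid\bar U^z(r),\ r\le t\big].
$$

Choose $\mathcal G_t$-measurable $m^\varepsilon\to\bar m$ in $L^2$. The estimator $\bar Y(t)+\sqrt\varepsilon\,m^\varepsilon$ shows that $\limsup\mathrm{eff}(t)\le1$. Together with (5.2), this proves (i).

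**A quadratic statistic.** Fix a unit vector $e\in\mathbb R^d$ and an interval $[r_1,r_2]\subset[0,t]$. Put $R_e=e^\top Re$, and let $\mathcal J$ be the union of the grid intervals contained in $[r_1,r_2]$. The statistic

$$
\Xi=\varepsilon^{-1/2}\bigg(\sum_{[t_k,t_{k+1}]\subset\mathcal J}\big(e^\top(U^z(t_{k+1})-U^z(t_k))\big)^2-\int_{\mathcal J}R_e(\bar X)\,dr\bigg)
$$

is $\mathcal G_t$-measurable. On each interval $[t_k,t_{k+1})\subset\mathcal J$, set $\vartheta(r)=\varepsilon^{-1/2}e^\top(U^z(r)-U^z(t_k))$, and set $\vartheta=0$ elsewhere. Let $\beta=\varepsilon^{-1/2}e^\top(h(X)-h(\bar X))$. Itô's formula gives

$$
\Xi=\int_{\mathcal J}\frac{R_e(X)-R_e(\bar X)}{\sqrt\varepsilon}\,dr+2\int_0^t\vartheta\beta\,dr+2\int_0^t\vartheta\,e^\top\ell(X)\,dW^{(2)}.\tag{5.3}
$$

The first term converges in $L^2$ to

$$
\bar\Xi=\int_{r_1}^{r_2}\nabla R_e(\bar X)\bar U\,dr.
$$

Further, $\|\vartheta(r)\|_4\le C\sqrt{\Delta/\varepsilon}$. The processes $\beta$ and $\ell(X)$ converge in $L^4(\Omega\times[0,t])$ to $e^\top\nabla h(\bar X)\bar U$ and $\ell(\bar X)$, respectively.

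**Proof of (ii).** Since $\Delta=O(\varepsilon)$, both $\vartheta$ and $\Xi$ are bounded in $L^2$. If $\chi$ is bounded and $\mathcal F_{r'}$-measurable and $r\ge r'+\Delta$, then

$$
\mathbb E[\chi\vartheta(r)]=O(\Delta/\sqrt\varepsilon)\to0.
$$

Testing against simple adapted processes shows that $\vartheta\to0$ weakly in $L^2(\Omega\times[0,t])$. In the last two terms of (5.3), we may replace $\beta$ and $\ell(X)$ by their limits, with an error tending to zero in $L^2$. The Itô integral is a bounded linear map, and hence weakly continuous. It follows that

$$
\mathbb E[\bar x(t)\Xi]\longrightarrow b:=\mathbb E[\bar x(t)\bar\Xi].
$$

Let $\bar\Psi$ be the transition matrix of $\bar{\mathcal A}$. By (KB), $\bar x(t)$ is uncorrelated with $\bar U^z$, and $\mathbb E[\bar x(t)\bar U^y(r)^\top]=\bar\Psi(t,r)\bar Q(r)$. Therefore

$$
b=\int_{r_1}^{r_2}\bar\Psi(t,r)\bar Q(r)\,\nabla_yR_e(\bar X(r))^\top dr.
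$$

The integrand is continuous, and $\bar\Psi$ and $\bar Q$ are invertible. By the assumption on $\nabla_yR$, we can choose $e,r_1,r_2$ so that $b\ne0$. The estimator $\widehat Y=\bar Y(t)+\sqrt\varepsilon\,(m^\varepsilon+\kappa\,\Xi\,b)$ then satisfies

$$
\limsup\varepsilon^{-1}\mathbb E|Y(t)-\widehat Y|^2\le\operatorname{tr}\bar Q(t)-2\kappa|b|^2+C\kappa^2|b|^2.
$$

For small $\kappa>0$, this is less than $\operatorname{tr}\bar Q(t)$.

**Proof of (iii).** Now the last two terms of (5.3) tend to zero in $L^2$. So $\bar\Xi\in\mathcal L$ for all $e,r_1,r_2$. Take $r_2=t$, divide by $t-r_1$ and let $r_1\uparrow t$. This gives $\nabla R_e(\bar X(t))\bar U(t)\in\mathcal L$. Since the components of $\bar U^z(t)$ belong to $\mathcal L$, so does $\nabla_yR_e(\bar X(t))\bar U^y(t)$, for every $e$. By polarization and injectivity, all components of $\bar U^y(t)$ belong to $\mathcal L$. Hence $\mathrm{eff}(t)\to0$. ∎

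## Appendix

### A Gaussian approximation of the sampled system

We prove Lemma 5.5. The proof combines two known devices: freezing the coefficients shortly before the terminal time, as in Fournier and Printems [19], and bounding total variation by conditional Hellinger distances, as in Kabanov, Liptser and Shiryaev [20].

Write $d_H^2(p,q)=1-\int\sqrt{pq}$. The function $d_H$ is a metric, and $d_H^2$ is jointly convex. If $\Gamma,\Gamma'\succeq\lambda I$, the formula for the relative entropy of Gaussian laws gives

$$
d_H^2\big(\mathcal N(m,\Gamma),\mathcal N(m',\Gamma')\big)\le C\Big(\frac{|m-m'|^2}{\lambda}+\frac{|\Gamma-\Gamma'|^2}{\lambda^2}\Big).\tag{A.1}
$$

**Removing the linear drift.** Let $\Theta$ solve $\dot\Theta=\nabla a(\bar X)\Theta$ with $\Theta(s)=I$. Since $\Theta$ is a function of $\Upsilon$, it suffices to compare the samples of $\hat U=\Theta^{-1}U$ and $\Theta^{-1}\bar U$. We have

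$$
d\hat U=\rho\,dr+\hat\Sigma(r,\hat U)\,dW,\qquad\hat\Sigma(r,u)=\Theta^{-1}\Sigma(r,\bar X+\sqrt\varepsilon\,\Theta u),
$$

while $d(\Theta^{-1}\bar U)=\hat\Sigma(r,0)\,dW$. By (H1) and (H4),

$$
\|\rho(r)\|_2\le C_T\sqrt\varepsilon,\qquad\|\hat U(r)\|_2\le C_T,\qquad\|\hat U(r)-\hat U(r')\|_2\le C_T|r-r'|^{1/2}.
$$

The function $\hat\Sigma$ is bounded by $C_T$ and is $C_T\sqrt\varepsilon$-Lipschitz in $u$. The factorization

$$
\Sigma\Sigma^\top=\begin{pmatrix}I&J\\0&I\end{pmatrix}\begin{pmatrix}\Phi&0\\0&R\end{pmatrix}\begin{pmatrix}I&J\\0&I\end{pmatrix}^{\!\top}
$$

shows that $\hat\Sigma\hat\Sigma^\top\succeq C_T^{-1}I$.

**One sampling interval.** Fix $k$, and put $r_j=t_{k+1}-2^{-j}\Delta$ for $j\ge0$. Define

$$
U_{-1}=\hat U(t_k)+\int_{t_k}^{t_{k+1}}\hat\Sigma(r,0)\,dW,\qquad U_j=\hat U(r_j)+\int_{r_j}^{t_{k+1}}\hat\Sigma(r,\hat U(r_j))\,dW.
$$

For $j\ge0$, let $\delta=2^{-j-1}\Delta$. Given $\mathcal F_{r_{j+1}}$, both $U_j$ and $U_{j+1}$ are Gaussian with covariance at least $\delta C_T^{-1}I$. Their conditional means differ by

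$$
\int_{r_j}^{r_{j+1}}\rho\,dr+\int_{r_j}^{r_{j+1}}\big[\hat\Sigma(r,\hat U(r))-\hat\Sigma(r,\hat U(r_j))\big]dW,
$$

which has second moment at most $C_T\varepsilon\delta^2$. The difference of their conditional covariances has second moment at most $C_T\varepsilon\delta^3$. By (A.1), the expected squared Hellinger distance between the two conditional laws is at most $C_T\varepsilon\delta$.

Given $\mathcal F_{t_k}$, the variables $U_{-1}$ and $U_0$ are Gaussian with the same mean. Their covariances differ by at most $C_T\sqrt\varepsilon\,\Delta|\hat U(t_k)|$. For this pair, (A.1) gives the bound $C_T\varepsilon$.

By convexity, all these bounds remain true for the conditional laws given the smaller $\sigma$-field

$$
\mathcal H_k=\sigma\big(\Upsilon,\hat U(t_0),\dots,\hat U(t_k)\big).
$$

Their square roots are summable in $j$. So the conditional laws of $U_j$ converge almost surely in Hellinger distance. Since $U_j\to\hat U(t_{k+1})$ in $L^2$, the limit is the conditional law of $\hat U(t_{k+1})$, which therefore has a density $p_k$.

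Let $q_k$ be the conditional density of $U_{-1}$. It is the transition density of $\Theta^{-1}\bar U$, evaluated at the history of $\hat U$. Minkowski's inequality gives $\mathbb E\,d_H^2(p_k,q_k)\le C_T\varepsilon$. There are at most $(T+1)/\Delta$ sampling intervals, so

$$
\mathfrak h:=\sum_k\mathbb E\,d_H^2(p_k,q_k)\le C_T\,\varepsilon/\Delta.
$$

**Combining the intervals.** Put $\chi_k=\sqrt{q_k/p_k}\,(\hat U(t_{k+1}))-1$. Then

$$
\mathbb E[\chi_k\mid\mathcal H_k]=-d_H^2(p_k,q_k),\qquad\mathbb E[\chi_k^2\mid\mathcal H_k]\le2d_H^2(p_k,q_k).
$$

Hence $\mathbb E\sum\chi_k^2\le2\mathfrak h$. By orthogonality of martingale differences, $\mathbb E|\sum\chi_k|\le\mathfrak h+\sqrt{2\mathfrak h}$.

The total variation distance equals $\mathbb E\big(1-\prod(1+\chi_k)^2\big)_+$. If $\sum\chi_k^2\le\frac14$, we use $\log(1+\chi_k)\ge\chi_k-\chi_k^2$. Otherwise we bound the integrand by one. In both cases,

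$$
\Big(1-\prod(1+\chi_k)^2\Big)_+\le2\Big|\sum\chi_k\Big|+4\sum\chi_k^2.
$$

The distance is thus at most $2\sqrt{2\mathfrak h}+10\mathfrak h\le C_T\sqrt{\varepsilon/\Delta}$. ∎
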